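# How Local Is Fairness-Sensitive PageRank? A Cube-Root Law and a Faster Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link-based rankings can give a demographic group less than its share of visibility. Fairness-Sensitive PageRank (FSPR) corrects this by choosing the jump vector that meets a group quota with the least squared change to PageRank. A recent mean-field method estimates FSPR from node degrees and labels. We ask how many times these degree classes must be refined by the classes of their neighbors before FSPR is nearly constant on them. For two groups, a fixed teleportation probability and a strictly feasible quota, the worst-case answer on $N$ nodes is $N^{1/3}$ rounds, up to logarithmic factors in $N$, the accuracy and the feasibility margin. For ordinary PageRank the answer does not depend on $N$. The lower bound holds at a small constant $\ell_1$ error on sparse undirected networks. It forces $\Omega(N^{1/3})$ matrix–vector products on solvers that start from degrees and labels and otherwise update all nodes by a common rule. We bypass this barrier with random walks. Under the same assumptions, a randomized algorithm computes FSPR to high accuracy on any directed network with $M\ge N$ edges, using $\tilde O(M^{5/6}N^{1/3})$ arithmetic operations and $\tilde O(M)$ memory. On sparse networks this is $\tilde O(N^{7/6})$, compared with the previously stated $O(N^3)$.

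## I. Introduction

PageRank [1] turns the links of a network into a distribution of attention. When groups differ in size or in linking preferences, that distribution can underrepresent a minority [2], [3]. Tsioutsiouliklis et al. [4] introduced Fairness-Sensitive PageRank (FSPR), which leaves the links alone and changes only the jump vector. It gives the protected group a prescribed share of the total score while staying as close as possible to the original scores.

Kumar, Dixit and Saxena [5] observe that the direct computation of FSPR takes $O(N^3)$ time and $O(N^2)$ memory. They also use a GMRES-based solver, without bounding its number of iterations. Their main proposal is a mean-field approximation, of the kind developed for PageRank in [6], which assigns one score to all nodes with the same degrees and label. They report high correlation with FSPR on six networks. Other fast methods change the objective [7] or the links [8], and so compute different vectors. We know of no earlier subquadratic guarantee for FSPR itself.

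Degree classes are the first level of a hierarchy. Each further level splits nodes according to the classes of their neighbors, a process known as color refinement. Once the hierarchy stabilizes, linear and convex quadratic programs have optimal solutions that are constant on its classes [9]–[11]. Stabilization, however, can take a number of rounds linear in $N$. PageRank is approximately constant on the classes after a bounded number of rounds. It is natural to ask whether one fairness constraint changes this.

In this work we show that it does, and we determine by how much. For two groups, a fixed teleportation probability and a strictly feasible quota, depth $\tilde O(N^{1/3})$ always suffices (Theorem 1). Depth $\Omega(N^{1/3})$ is sometimes necessary, even under demographic parity and at constant error (Theorem 2). The lower bound extends to a broad class of iterative solvers (Corollary 1). A solver that samples random walks escapes it, and costs only $\tilde O(N^{1/6})$ times as much as one pass over the edges (Theorem 3).

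## II. Fair PageRank on Refined Degree Classes

Consider a directed network with $N$ nodes and at most $M$ edges, where $N\le M\le N^2$. An undirected edge counts as two directed edges. The nodes are partitioned into a protected group $V_P$ and an unprotected group $V_U$. The transition matrix $\mathbf P$ is the row-normalized adjacency matrix, with uniform rows at sinks. We write $\|\cdot\|$ for the Euclidean norm and $x(W)=\sum_{i\in W}x_i$.

The teleportation probability $\nu\in(0,1)$ is fixed, and all constants may depend on it. Put
$$\alpha=1-\nu,\qquad A=\alpha\mathbf P^\top,\qquad T=\nu\sum_{k\ge0}A^k,\qquad L=T^{-1}=\frac{I-A}{\nu}.$$
The matrix $T$ is column-stochastic, and a jump vector $v$ produces the scores $Tv$. Ordinary PageRank is $p^0=Tu$, where $u=\mathbf 1/N$. For a quota $\phi$, FSPR [4] is $p^*=Tv^*$, where $v^*$ is the unique solution of
$$\min_v\ \tfrac12\|Tv-p^0\|^2\quad\text{subject to}\quad v\ge0,\quad \mathbf 1^\top v=1,\quad (Tv)(V_P)=\phi. \tag{1}$$

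**Margin and accuracy.** Let $\phi_j$ be the protected mass of column $j$ of $T$, and let
$$\gamma=\min\Big\{\max_j\phi_j-\phi,\ \phi-\min_j\phi_j\Big\}.$$
Problem (1) is feasible exactly when $\gamma\ge0$. We assume throughout that $\gamma>0$. For an accuracy $\varepsilon\in(0,1)$, put $\Gamma=2N/(\gamma\varepsilon)$ and $\lambda=\log\Gamma$. The notation $\tilde O$ hides powers of $\lambda$. Errors are measured in $\ell_1$, since the mean absolute deviation used in [5] is at most $2/N$ for any two probability vectors.

**Hub index.** Let $\eta$ be the least integer $k\ge1$ such that at most $k$ nodes have $p^0_i>k^2/N$. Since $p^0$ sums to one,
$$\eta\le\lceil N^{1/3}\rceil .$$
Lighter tails give smaller values. If $O(Ns^{-a})$ nodes have $Np^0_i>s$, uniformly in $s\ge1$, then $\eta=O(N^{1/(1+2a)})$.

Fix an integer $\ell$ with $\alpha^\ell\le1/(4N)$, and define
$$\bar T=\nu\sum_{k=0}^{\ell}A^k,\qquad w=\bar T\mathbf 1,\qquad \|x\|_-^2=\sum_i\frac{x_i^2}{w_i},\qquad \|x\|_+^2=\sum_iw_ix_i^2 .$$
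These two norms are dual. We have $\nu\le w_i\le Np_i^0$ and $\|p^0-w/N\|_1=\alpha^{\ell+1}$.

**Lemma 1.** *With $\mu=\nu^3/16$, every $x$ satisfies*
$$\|\bar Tx\|_-\le2\|x\|_-,\qquad \|\bar T^\top x\|_+\le2\|x\|_+,\qquad \|Lx\|_-\le\tfrac2\nu\|x\|_-,\qquad \|\bar Tx\|^2\ge\mu\|x\|_-^2 .$$

*Proof.* We have $Aw=w-\nu\mathbf 1+\nu A^{\ell+1}\mathbf 1\le w$. Cauchy–Schwarz therefore gives $(Ax)_i^2\le w_i\sum_jA_{ij}x_j^2/w_j$. Dividing by $w_i$ and summing yields $\|Ax\|_-\le\sqrt\alpha\,\|x\|_-$. The first three bounds follow from $\nu/(1-\sqrt\alpha)=1+\sqrt\alpha\le2$ and duality. Finally, $L\bar T=I-A^{\ell+1}$, so
$$\tfrac12\|x\|_-\le\|L\bar Tx\|_-\le2\nu^{-3/2}\|\bar Tx\|.\qquad\blacksquare$$

**Lemma 2.** *Let $h=p^*-p^0$. There is a vector $g$, constant on each group and with $\|g\|_\infty\le3/\gamma$, such that $y=T^\top(h-g)$ satisfies $y\ge0$ and $y^\top v^*=0$.*

*Proof.* The optimality conditions of (1) give such a $y$ with $g=a\mathbf 1+b(\mathbf 1_{V_P}-\phi\mathbf 1)$. Thus $y_j=(T^\top h)_j-a-b(\phi_j-\phi)$. From $y^\top v^*=0$ we get $a=h^\top p^*$, so $|a|\le1$. Also $\|T^\top h\|_\infty\le1$. Hence $b(\phi_j-\phi)\le2$ for every $j$, which gives $|b|\le2/\gamma$. ∎

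### A. Mean-Field Approximation at Depth $r$

The *depth-0 classes* are those of [5]: nodes with equal in-degree, out-degree and label. Two nodes share a *depth-$(r+1)$ class* if they share a depth-$r$ class and have equally many in-neighbors, and equally many out-neighbors, in every depth-$r$ class.

Let $\mathcal V_r$ be the space of vectors that are constant on depth-$r$ classes. Its elements are the possible depth-$r$ mean-field approximations. The value assigned to a class may depend on any global information about the network. Let $E_r$ be the orthogonal projection onto $\mathcal V_r$, which averages within classes. Put $F_r=I-E_r$ and, for $r\ge1$, $D_r=E_r-E_{r-1}$.

The definition of the classes gives
$$A\mathcal V_r\subseteq\mathcal V_{r+1},\qquad A^\top\mathcal V_r\subseteq\mathcal V_{r+1}. \tag{2}$$
Sinks cause no exception, because $\mathbf 1$ and the indicator of the sinks lie in $\mathcal V_0$. Truncating the series for $T$ shows that $p^0$ is within $\ell_1$ distance $\alpha^{r+1}$ of $\mathcal V_r$.

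### B. Fluctuation Analysis

The vector $F_rp^*$ records the fluctuations of FSPR within the depth-$r$ classes. We bound it without any assumption on degree correlations.

**Theorem 1.** *There is a constant $C=C(\nu)$ such that, on every two-group network with $\gamma>0$,*
$$\|p^*-E_rp^*\|_1\le\varepsilon\qquad\text{whenever}\qquad r\ge C\eta\lambda^2 .$$
*In particular, depth $O(N^{1/3}\lambda^2)$ always suffices.*

The proof compares the variance that remains at a given depth with the variance removed at nearby depths. This is the hole-filling idea from elliptic regularity [12]. Only hubs make the comparison expensive, and classes of hubs can split only a few times.

*Proof.* Let $e_r=\|F_rh\|^2$. This sequence is nonincreasing, and $e_0\le2$.

**An inequality at one depth.** Let $r\ge1$. By (2), $F_rLE_r=D_{r+1}LD_r$ and $E_rLF_r=D_rLD_{r+1}$. Therefore
$$LF_r=F_rL+D_rLD_{r+1}-D_{r+1}LD_r .$$
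Take $g$ and $y$ from Lemma 2. Since $g\in\mathcal V_0$ and $h-g=L^\top y$, we have $e_r=\langle y,LF_rh\rangle$. Moreover $Lh=v^*-u$, and averaging preserves nonnegativity, so
$$\langle y,F_rLh\rangle=\langle y,v^*-E_rv^*\rangle=-\langle y,E_rv^*\rangle\le0 .$$
Lemma 1 now gives
$$e_r\le\frac2\nu\Big(\|D_ry\|_+\|D_{r+1}h\|_-+\|D_{r+1}y\|_+\|D_rh\|_-\Big). \tag{3}$$

**An inequality on a block of depths.** Take $a\ge\ell$, and set
$$r=a+\ell+1,\qquad b=a+2\ell+2,\qquad z=(E_b-E_a)h .$$
Then $\|z\|^2=e_a-e_b$. Let $s\in\{r,r+1\}$. By (2), $D_s\bar T^\top E_a=0$ and $D_s\bar T^\top F_b=0$. Hence
$$D_sy=D_s\bar T^\top z+D_s(T-\bar T)^\top(h-g).$$
Since $w\in\mathcal V_\ell$, the projection $D_s$ commutes with multiplication by $\sqrt w$. It is therefore a contraction for $\|\cdot\|_+$. Using $\|\cdot\|_+\le\sqrt N\|\cdot\|_\infty$ and $\|h-g\|_\infty\le4/\gamma$, we obtain
$$\|D_sy\|_+\le2\|z\|_++\tau,\qquad \tau=4\sqrt N\alpha^\ell/\gamma .$$
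Also $D_sh=D_sz$, so $\|D_sh\|_-\le\nu^{-1/2}\|z\|$. Substituting into (3) gives
$$e_b\le e_r\le4\nu^{-3/2}\big(2\|z\|_++\tau\big)\|z\| . \tag{4}$$

**Counting the blocks in which hubs split.** The set $H=\{i:w_i>\eta^2\}$ has at most $\eta$ nodes and is a union of depth-$\ell$ classes. Call the block $[a,b]$ *quiet* if the partitions at depths $a$ and $b$ agree on $H$.

In a quiet block $z$ vanishes on $H$, so $\|z\|_+\le\eta\|z\|$. Put $\kappa=10\nu^{-3/2}\eta$ and $\tau'=2\nu^{-3/2}\tau^2$. Then (4) and $2\tau\|z\|\le\tau^2+\|z\|^2$ give $e_b\le\kappa(e_a-e_b)+\tau'$. Equivalently,
$$e_b-\tau'\le\frac{\kappa}{1+\kappa}\,(e_a-\tau').$$

Cut the depths from $\ell$ onward into consecutive blocks. Each block that is not quiet increases the number of classes inside $H$, so there are at most $\eta$ such blocks. At every depth $r$ beyond the first $\eta+J$ blocks,
$$e_r\le\tau'+2\exp\big(-J/(1+\kappa)\big).$$
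Choose $\ell=O(\lambda)$ and $J=O(\eta\lambda)$ so that this is at most $\varepsilon^2/(4N)$ and $\alpha^\ell\le\varepsilon/4$. Then $\|F_rh\|_1\le\varepsilon/2$ and $\|F_rp^0\|_1=\|F_r(p^0-w/N)\|_1\le\varepsilon/2$. ∎

### C. Networks with Persistent Fluctuations

The dependence on $\eta$ in Theorem 1 is optimal in the worst case, up to logarithmic factors, over the whole range of $\eta$.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\nu$, with the following property. For all integers $r\ge1$ and $N\ge Cr^3$, there is a simple undirected (disconnected) network on $N$ nodes with*
$$M\le4N,\qquad \phi=|V_P|/N,\qquad \gamma\ge\tfrac17,\qquad \eta\le Cr,$$
*on which $\|p^*-\hat p\|_1\ge c$ for every $\hat p\in\mathcal V_r$.*

As in the classical lower bound for gradient methods [13], the construction uses a chain. The squared loss spreads a small correction evenly over the hubs of the chain. Doing so forces large, slowly varying corrections on the nodes between them.

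*Proof.* Let $K$ be a large even constant and $r_0$ a large integer, both depending only on $\nu$. Set $n=4\max\{r,r_0\}$ and $t=Kn^2$. Taking $C$ large ensures that $N\ge10nt$.

**The network.** A *chain* has hub sets $Z_0,\dots,Z_{4n-1}$ and cells $W_1,\dots,W_{4n-1}$, and all its nodes are protected. For $k<2n$, the size $m_k=|Z_k|$ is $2$ when $k$ is even and $1$ when $k$ is odd. The remaining sizes are given by $m_k=m_{4n-1-k}$. Each cell has $t$ nodes. Every node of $W_k$ is joined to one node of $Z_{k-1}$ and one node of $Z_k$, with all pairs used equally often. Put $W_0=W_{4n}=\emptyset$.

A *star* has an unprotected center and $s=\lfloor\nu t\rfloor$ protected leaves. A chain and a star together have at most $5nt$ nodes. Take $d=\lfloor N/(10nt)\rfloor\ge N/(20nt)$ disjoint copies of each. Arrange the remaining nodes, at least $N/2$ of them, in one unprotected cycle.

Then $M\le4N$ and $3/20\le\phi\le1/2$. Since $\phi_j=1$ on the chains and $\phi_j=0$ on the cycle, $\gamma=\phi\ge1/7$. The degree vector is fixed by $T$ and dominates $\mathbf 1$, so $Np_i^0\le\deg(i)\le2t$. Hence $\eta=O(n)=O(r)$.

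**The constraints.** The mass of $Np^0$ on each component equals the size of that component. Its value at the center of a star is $(1+\alpha s)/(1+\alpha)=1+\Delta$, where
$$\Delta=\frac{\alpha(s-1)}{1+\alpha},\qquad \frac{\alpha\nu t}{3}\le\Delta\le s .$$
In the variable $x=N(Tv-p^0)$, problem (1) asks us to minimize $\|x\|^2$ subject to
$$x\ge Ax-\nu\mathbf 1,\qquad x(V_P)=d\Delta,\qquad x(V_U)=-d\Delta . \tag{5}$$
Let $x^*=Nh$ be the optimum. By uniqueness, it is the same on all copies of the chain and on all copies of the star.

**A trial vector on a chain.** For indices up to $2n$, set $\sigma_{2j}=-j$ and $\sigma_{2j+1}=j+2$. Extend this by $\sigma_{4n-k}=\sigma_k$. Then
$$\sigma_0=\sigma_{4n}=0,\qquad \sigma_k+\sigma_{k+1}=m_k,\qquad \sum_k\sigma_k=3n,\qquad -n\le\sigma_k\le2n .$$
Given $X\in[\Delta/2,s]$, put
$$\beta=\frac{X+6n\nu}{3n(1+\alpha)},\qquad \theta=\frac{\alpha\beta}{2}-\nu .$$
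For large $K$,
$$\frac{\alpha\nu t}{36n}\le\beta\le\frac{\nu t}{2n},\qquad \frac{\alpha\beta}{4}\le\theta\le\frac\beta2 . \tag{6}$$

The trial vector equals $\theta$ at each of the $6n$ hubs and $\beta\sigma_k/t$ at each node of $W_k$. Its total is $6n\theta+3n\beta=X$. At a hub, $(Ax)_i=\alpha\beta/2$, so the inequality in (5) is tight. Hubs have degree at least $t/2$, so at a cell node
$$(Ax)_i-x_i\le\frac{4\theta+n\beta}{t}\le\frac{2n\beta}{t}\le\nu .$$
The trial vector thus satisfies the inequalities in (5). Its squared norm is at most
$$6n\theta^2+16n\beta^2/K. \tag{7}$$

**The chains receive the correction.** Use the trial vector with $X=\Delta$ on each chain and zero on the stars. Spread $-d\Delta$ evenly over the cycle. The cycle has at least $dt$ nodes, so its entries are at least $-1$ and (5) holds. By (6) and (7), this vector has squared norm at most $2dt^2/n$.

Suppose that $x^*$ gave the leaves of each star a total above $\Delta/2$. By (5), each center would have value at least $\alpha\Delta/2-\nu\ge\alpha^2\nu t/7$. For large $r_0$, the centers alone would then cost more than $2dt^2/n$, a contradiction.

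The total on the leaves of a star is also at least $-(s-\Delta)$, because $p^*\ge0$. Hence the total $X$ of $x^*$ on a chain lies in $[\Delta/2,s]$. From now on, $\beta$ and $\theta$ refer to this value of $X$.

**The optimum is close to the trial vector.** On one chain, set
$$Y_k=x^*(Z_k)-m_k\theta,\qquad U_k=x^*(W_k)-\beta\sigma_k .$$
Let $S_k\ge0$ be the total slack of the inequalities (5) on $Z_k$. Then
$$Y_k=\tfrac\alpha2(U_k+U_{k+1})+S_k,\qquad U_0=U_{4n}=0 . \tag{8}$$
Both vectors have total $X$, so $\sum_kY_k=-\sum_kU_k$. Summing (8) gives $(1+\alpha)\sum_kY_k=\sum_kS_k$. The squared norm of $x^*$ on the hubs is therefore at least
$$\sum_k\frac{(m_k\theta+Y_k)^2}{m_k}\ \ge\ 6n\theta^2+\theta\sum_kS_k+\frac12\sum_kY_k^2 .$$
Replacing $x^*$ on this chain by the trial vector preserves (5), so this quantity is at most (7). By (6) and Cauchy–Schwarz,
$$\sum_kS_k\le\frac{64n\beta}{\alpha K},\qquad \sum_k|Y_k|\le\frac{12n\beta}{\sqrt K}.$$
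Solving (8) recursively from $U_0=0$ shows that, for large $K$,
$$|U_k|\le\frac2\alpha\sum_j\big(|Y_j|+S_j\big)\le\frac{n\beta}{32}\qquad\text{for all }k. \tag{9}$$

**Nodes in one class receive different scores.** Suppose that $k\equiv k'\pmod 2$ and $i+1\le k,k'\le2n-1-i$. We claim that $W_k\cup W_{k'}$ lies in one depth-$i$ class, and so does $Z_k\cup Z_{k'}$. For $i=0$, the respective degrees are $2$ and $2t/m_k$. For the inductive step, a node of $W_k$ has one neighbor in each of $Z_{k-1}$ and $Z_k$. A node of $Z_k$ has $t/m_k$ neighbors in each of $W_k$ and $W_{k+1}$. The claim follows.

Pair $W_{2j}$ with $W_{2j+n/2}$ for $n/4<j\le n/2$. These $n/4$ pairs are disjoint, and each lies in one class of depth $n/4$. By (9),
$$x^*(W_{2j})-x^*(W_{2j+n/2})\ge\frac{n\beta}4-\frac{n\beta}{16}\ge\frac{n\beta}8 .$$
Any $z\in\mathcal V_{n/4}$ has equal totals on paired cells. Summing over all pairs and chains, and using (6), gives
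$$\|h-z\|_1\ge\frac{d\,n^2\beta}{32N}\ge\frac{\alpha\nu}{23040}.$$
Finally, $p^0$ is within $\alpha^{n/4}$ of $\mathcal V_{n/4}$, which contains $\mathcal V_r$. For large $r_0$, the theorem holds with $c=\alpha\nu/46080$. ∎

## III. Complexity Analysis of FSPR

This section first converts Theorem 2 into a lower bound for a class of iterative solvers. It then gives a faster solver outside that class.

### A. Complexity of Sweep-Based Solvers

A *sweep-based solver* stores vectors indexed by the nodes, starting with the degrees and labels. It has two operations:

1. Multiply a stored vector by $\mathbf P$ or $\mathbf P^\top$. This is one *sweep*.
2. Form a new vector by applying the same function at every node to that node's stored values. The function may depend arbitrarily on the whole network and on shared random bits.

The second operation covers coefficients obtained from inner products or line searches, scaling by degrees, and projection onto the simplex. The model therefore includes power iteration, unpreconditioned GMRES, accelerated projected gradient, and nested combinations of these, when started from stored vectors. It excludes matrix factorizations, node-by-node updates, and separate random choices at different nodes.

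**Corollary 1.** *There is $c'=c'(\nu)>0$ such that, for every large $N$, some undirected network with $M\le4N$, $\phi=|V_P|/N$ and $\gamma\ge1/7$ forces every sweep-based solver to use $\Omega(N^{1/3})$ sweeps to approximate $p^*$ within $\ell_1$ error $c'$. This holds whether the solver returns scores or a jump vector.*

*Proof.* Apply Theorem 2 with $r=\lfloor(N/C)^{1/3}\rfloor$. By (2), all stored vectors lie in $\mathcal V_k$ after $k$ sweeps. If $k\le r/2$, returned scores have error at least $c$. For a returned probability vector $\hat v$, the scores $T\hat v$ are within $\alpha^{r/2}$ of $\mathcal V_r$, so their error is at least $c-\alpha^{r/2}$. Take $c'=c/2$. ∎

### B. Complexity of a Sampling-Based Solver

We count operations on real numbers, including rounding and random draws, at unit cost. The network is stored in adjacency arrays.

**Theorem 3.** *Fix $\nu$. Given a two-group network with $\gamma>0$ and an accuracy $\varepsilon\in(0,1)$, a randomized algorithm returns a probability vector $\hat v$ such that $\|T\hat v-p^*\|_1\le\varepsilon$ with probability at least $1-1/N$. It uses $\tilde O(M)$ memory, and its number of operations is*
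$$\tilde O\Big(M\min\big\{\eta,\ (N^2/M)^{1/6}\big\}\Big),$$
*which is at most $\tilde O(M^{5/6}N^{1/3})$.*

The algorithm treats the hubs separately, much as conjugate gradient analyses treat outlying eigenvalues [14]. Here the constraint $v\ge0$ makes the hub subproblem nonlinear. We solve it by variance reduction [15], using Monte Carlo estimates of personalized PageRank [16]. The random rounding device of Saks and Zhou [17] allows all iterations to share the same estimates.

Call a quantity *moderate* if its size is at most $\Gamma^{O(1)}$. Every tolerance below has the form $\Gamma^{-O(1)}$, and $\ell=O(\lambda)$. A product with $\bar T$ or $\bar T^\top$ thus costs $\tilde O(M)$. The Appendix reduces (1) to $O(\lambda^2)$ problems of the form
$$\min_{v\ge0}\ f(v),\qquad f(v)=\tfrac12\|\bar Tv-c\|^2, \tag{10}$$
where $c$ now denotes a moderate vector. Each must be solved to a prescribed additive error $\delta$, with failure probability at most $\delta$.

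**Separating the hubs.** Let $R$ be the least positive integer such that
$$|\{i:w_i>R^2\}|\le R\qquad\text{or}\qquad R^6\ge N^2/M .$$
Then $R\le\min\{\eta,\,2(N^2/M)^{1/6}\}$, so it suffices to solve (10) in $\tilde O(MR)$ operations.

In this subsection, let $H=\{i:w_i>R^2\}$. Let $B$ consist of the rows of $\bar T$ indexed by $H$, and let $q_j$ be its $j$th column. Write $f=f_1+f_2$, where $f_2(v)=\frac12\|Bv-c_H\|^2$. By Lemma 1,
$$\sum_{i\notin H}(\bar Tv)_i^2\le\Lambda\|v\|_-^2,\qquad \Lambda=4R^2 .$$
Thus $f_1$ is $\Lambda$-smooth in $\|\cdot\|_-$. The hubs enter only through
$$\operatorname{prox}(z)=\arg\min_{v\ge0}\Big\{\tfrac\Lambda2\|v-z\|_-^2+f_2(v)\Big\}. \tag{11}$$

Put $\omega_j=w_j/\Lambda$ and $S=\sum_j\omega_j$, so that $\nu/16\le S\le N/R^2$. For $\xi\in\mathbb R^H$, define
$$s_j(\xi)=\big(z_j/\omega_j-q_j^\top\xi\big)_+,\qquad v_j(\xi)=\omega_js_j(\xi),\qquad \Phi(\xi)=\xi+c_H-Bv(\xi),$$
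where $a_+=\max\{a,0\}$. Let $\xi^\star=B\operatorname{prox}(z)-c_H$. The optimality conditions of (11) give $v(\xi^\star)=\operatorname{prox}(z)$, and hence $\Phi(\xi^\star)=0$. We measure progress by
$$\rho(\xi)=\|\xi-\xi^\star\|^2+\sum_j\omega_j\big(s_j(\xi)-s_j(\xi^\star)\big)^2 .$$
The second term equals $\Lambda\|v(\xi)-\operatorname{prox}(z)\|_-^2$.

**Sampling columns.** We next construct sparse estimates of the columns $q_j$.

**Lemma 3.** *There is a distribution on pairs $(J,\hat q)$, not depending on $z$ or $c$, such that $\Pr(J=j)=\omega_j/S$ and:*

*(a) $\mathbb E[\hat q\mid J]=q_J$ and $\|\hat q\|^2\le3$;*

*(b) $S\,\mathbb E\big((\hat q-q_J)^\top\zeta\big)^2\le\|\zeta\|^2/100$ for every $\zeta\in\mathbb R^H$;*

*(c) $\hat q$ has $O(M/S)$ nonzero entries.*

*One can generate $\tilde O(S)$ independent samples in $\tilde O(MR)$ operations and $\tilde O(M)$ memory.*

*Proof.* Compute $\pi=\mathbb Eq_J=B\omega/S$, and sort $H$ by decreasing $\pi_i$. The entries of $\pi$ sum to at most one, so the entry of rank $k$ is at most $1/k$. Let $H_1$ contain the ranks up to $R$, let $H_2$ contain any further ranks up to $\sqrt S$, and let $H_3$ contain the rest.

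Draw all the indices $J$ first. On $H_1$, use the exact entries of $q_J$. To obtain them, compute these rows of $\bar T$ one at a time and keep only the sampled positions. This costs $\tilde O(MR)$. If $|H|\le R$, we are done, because $SR\le N\le M$.

Otherwise $R^6\ge N^2/M$. Start a walk at $J$, stop it with probability $\nu$ before each step, and discard it if it takes more than $\ell$ steps. It ends at $i$ with probability $\bar T_{iJ}$. On $H_2$, let $\hat q$ be the endpoint frequencies of $k_2=\lceil100S/R\rceil$ such walks. On $H_3$, use $k_3=\lceil100\sqrt S\rceil$ further walks. Discarded walks count in the denominators.

Each of the three parts of $\hat q$ is unbiased and has $\ell_1$ norm at most one, which proves (a). Given $J$, the errors on $H_2$ and $H_3$ are independent and centered. The left side of (b) is therefore at most
$$\frac S{k_2}\sum_{i\in H_2}\pi_i\zeta_i^2+\frac S{k_3}\sum_{i\in H_3}\pi_i\zeta_i^2\le\frac{\|\zeta\|^2}{100}.$$
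A sample has $O(R+\sqrt S)$ nonzero entries and uses $O(S/R+\sqrt S)$ walks. Claim (c) and the cost bounds follow from
$$SR\le M,\qquad S^{3/2}\le\frac{N^{3/2}}{R^3}\le\sqrt{NM}\le M,\qquad \frac{S^2}{R}\le\frac{N^2}{R^5}\le MR.\qquad\blacksquare$$

**Solving the hub subproblem.** Substituting $\hat q$ inside a positive part creates a bias. We apply $\hat q$ only to the displacement from a reference point, so that the bias shrinks together with the error.

**Lemma 4.** *Given $z$, $\xi_0$ and $O(S)$ independent samples, one can compute in $\tilde O(M)$ operations a random $\xi$ with $\mathbb E\rho(\xi)\le\rho(\xi_0)/2$.*

*Proof.* Compute $\Phi_0=\Phi(\xi_0)$ and all $b_j=z_j/\omega_j-q_j^\top\xi_0$. Put $\tau=1/(900(1+S))$ and $m=\lceil100/\tau\rceil$. Starting from $\zeta_0=0$, and using a new sample at each step, set
$$\zeta_{i+1}=\zeta_i-\tau G(\zeta_i),\qquad G(\zeta)=\Phi_0+\zeta-S\big[(b_J-\hat q^\top\zeta)_+-(b_J)_+\big]\hat q .$$
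Return $\xi=\xi_0+\zeta_i$, where $i$ is uniform in $\{0,\dots,m-1\}$.

Store the iterate in the form $\zeta_i=(1-\tau)^i\chi-\Phi_0$. A step then reads and changes $\chi$ only on the support of $\hat q$. By (c), all steps together cost $O(M)$.

For the analysis, fix $\zeta$ and put $\zeta^\star=\xi^\star-\xi_0$. Write
$$\hat s=(b_J-\hat q^\top\zeta)_+,\qquad s^0=(b_J)_+,\qquad s^\star=(b_J-q_J^\top\zeta^\star)_+ .$$
Define $\Psi(\zeta)=\|\zeta-\zeta^\star\|^2+S\,\mathbb E(\hat s-s^\star)^2$, and note that
$$\rho_0:=\rho(\xi_0)=\|\zeta^\star\|^2+S\,\mathbb E(s^0-s^\star)^2 .$$
Let $Y=S(s^0-s^\star)\hat q$. By (a) and $\Phi(\xi^\star)=0$, we have $\Phi_0=-\zeta^\star-\mathbb EY$. Hence
$$G(\zeta)=(\zeta-\zeta^\star)-S(\hat s-s^\star)\hat q+(Y-\mathbb EY),$$
and (a) gives
$$\mathbb E\|G(\zeta)\|^2\le9(1+S)\big(\Psi(\zeta)+\rho_0\big). \tag{12}$$

The inequality $(a_+-b_+)(a-b)\ge(a_+-b_+)^2$ shows that $(\hat s-s^\star)(q_J^\top\zeta^\star-\hat q^\top\zeta)\ge(\hat s-s^\star)^2$. Using $2|ab|\le a^2+b^2$ and (b), we obtain
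$$\langle\mathbb EG(\zeta),\zeta-\zeta^\star\rangle\ \ge\ \Psi(\zeta)+S\,\mathbb E\big[(\hat s-s^\star)(\hat q-q_J)^\top\zeta^\star\big]\ \ge\ \frac{\Psi(\zeta)}2-\frac{\rho_0}{200}. \tag{13}$$
Together, (12) and (13) yield
$$\mathbb E\|\zeta_{i+1}-\zeta^\star\|^2\le\mathbb E\|\zeta_i-\zeta^\star\|^2-\tau\big(0.99\,\mathbb E\Psi(\zeta_i)-0.02\,\rho_0\big).$$
Summing over $i<m$ shows that the returned iterate satisfies $\mathbb E\Psi\le\rho_0/33$.

Finally, $|s_J(\xi_0+\zeta)-\hat s|\le|(\hat q-q_J)^\top\zeta|$. By (b) and $\|\zeta\|^2\le2\|\zeta-\zeta^\star\|^2+2\rho_0$, every $\zeta$ satisfies
$$\rho(\xi_0+\zeta)\le\|\zeta-\zeta^\star\|^2+2S\,\mathbb E(\hat s-s^\star)^2+\frac{\|\zeta\|^2}{50}\le2\Psi(\zeta)+\frac{\rho_0}{25}.$$
Since $2/33+1/25<1/2$, the lemma follows. ∎

If $z$ is moderate, comparison with $v=0$ in (11) shows that $\operatorname{prox}(z)$ is moderate, and hence so is $\rho(0)$. Apply Lemma 4 repeatedly, starting from $\xi=0$. By Markov's inequality, for any prescribed tolerance $\delta_3$, $O(\lambda)$ repetitions give
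$$\|v(\xi)-\operatorname{prox}(z)\|_\infty\le\delta_3\qquad\text{with probability at least }1-\delta_3. \tag{14}$$
Call the randomness used here a *pool*. It consists of $\tilde O(S)$ samples and the indices of the returned iterates. Statement (14) holds when $z$ is independent of the pool.

*Proof of Theorem 3.* We use Proposition 2 of Schmidt, Le Roux and Bach [18], in the inner product associated with $\|\cdot\|_-$. It applies to the sum of a convex $\Lambda$-smooth function and a closed proper convex function, provided that the sum has a minimizer $\bar v$. Here the two functions are $f_1$ and the restriction of $f_2$ to $v\ge0$.

Starting from $y^{(0)}=v^{(0)}$, let $v^{(k)}\ge0$ solve (11) to additive error $\delta_1$ at
$$z=y^{(k-1)}-\Lambda^{-1}\operatorname{diag}(w)\nabla f_1(y^{(k-1)}),$$
and put $y^{(k)}=v^{(k)}+\frac{k-1}{k+2}(v^{(k)}-v^{(k-1)})$. With exact gradients and this constant error, the proposition gives
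$$f(v^{(k)})-f(\bar v)\le\frac{2\Lambda}{(k+1)^2}\Big(\|v^{(0)}-\bar v\|_-+5k^2\sqrt{\delta_1/\Lambda}\Big)^2 . \tag{15}$$

By Lemma 1, $f(v)-f(\bar v)\ge\frac\mu2\|v-\bar v\|_-^2$ for $v\ge0$. So $k=\lceil4\sqrt{\Lambda/\mu}\rceil=O(R)$ steps halve the distance to $\bar v$, up to an additive term $O(R\sqrt{\delta_1})$. Start at $0$ and restart $O(\lambda)$ times. By (15), all iterates and all inputs $z$ are moderate, uniformly over $\delta_1\le1$. The gradient of $f$ is moderate at such points. A small enough $\delta_1$ therefore solves (10) to error $\delta$ with $O(R\lambda)$ calls to (11).

It remains to answer all these calls from a single pool. At each call, draw a fresh offset $o$ uniformly from $[0,\delta_2)$. Round every coordinate of the answer upward to the grid $o+\delta_2\mathbb Z$.

Consider the *ideal run*, which uses the same offsets but rounds the exact value of $\operatorname{prox}(z)$. Its answers are nonnegative. For small enough $\delta_2$, induction on the calls shows that they have additive error at most $\delta_1$ in (11). The ideal run therefore solves (10).

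The inputs of the ideal run depend only on the offsets, so they are independent of the pool. At each such input, (14) fails with probability at most $\delta_3$. The probability that some coordinate of $\operatorname{prox}(z)$ lies within $\delta_3$ of the grid is at most $2N\delta_3/\delta_2$. If neither event occurs at any call, induction shows that the actual run equals the ideal run. For small enough $\delta_3$, a union bound makes the failure probability at most $\delta$.

The pool costs $\tilde O(MR)$ operations to build, and each of the $\tilde O(R)$ calls costs $\tilde O(M)$. The memory is $\tilde O(M)$. The reduction in the Appendix completes the proof. ∎

## IV. Conclusion

One group quota can make PageRank depend on distant parts of a network. For two groups, fixed teleportation and a strictly feasible quota, the refinement depth needed for a mean-field description of FSPR is $N^{1/3}$ in the worst case, up to logarithmic factors. It is smaller on networks with a small hub index. Sampling avoids the resulting barrier for sweep-based solvers and computes FSPR on sparse networks in $\tilde O(N^{7/6})$ operations.

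The networks in Theorem 2 are constructed examples, so they do not contradict the empirical findings of [5]. We have not implemented the solver or optimized its constants. Whether FSPR can be computed in nearly linear time on every network remains open.

## Appendix: Removing the Equality Constraints

We reduce (1) to $O(\lambda^2)$ instances of (10). The series for $T^\top\mathbf 1_{V_P}$ determines $\gamma$ within a factor of two after $O(\lambda)$ terms. We may therefore fix a square $\mathcal Q$ of side $O(1/\gamma)$ that contains $[-3/\gamma,3/\gamma]^2$. Identify a point $(g_P,g_U)\in\mathcal Q$ with the vector $g$ taking these values on the two groups.

**The dual function.** Let $\mathcal K=\{Tv:v\ge0\}$, and define
$$\mathcal D(g)=\min_{p\in\mathcal K}\Big\{\tfrac12\|p-p^0\|^2-g^\top p+\phi g_P+(1-\phi)g_U\Big\}. \tag{16}$$
The function $\mathcal D$ is concave. The minimizer $p_g$ is the projection of $p^0+g$ onto the cone $\mathcal K$, so $\|p_g\|\le\|p^0+g\|$. Hence $\mathcal D$ has a moderate Lipschitz constant on $\mathcal Q$.

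At $p=p^*$, the objective in (16) equals $\mathcal D^*=\frac12\|h\|^2$ for every $g$. Strong convexity gives
$$\tfrac12\|p^*-p_g\|^2\le\mathcal D^*-\mathcal D(g). \tag{17}$$
For the vector $g$ of Lemma 2, the point $p^*$ satisfies the optimality conditions of (16). Thus $\max_{\mathcal Q}\mathcal D=\mathcal D^*$.

**Evaluating it.** Write $p=Tv$ in (16), and replace $T$ by $\bar T$ and $p^0$ by $w/N$. Up to a known constant, the result is (10) with $c=w/N+g$.

For $v\ge0$ we have $Tv\ge\bar Tv\ge\nu v$. In either problem, every $v\ge0$ whose value exceeds the value at $0$ by at most one is therefore moderate, with a bound independent of $\ell$. On such vectors the two objectives differ by at most $\alpha^\ell\Gamma^{O(1)}$, which is at most $\delta$ for a suitable $\ell=O(\lambda)$. A solution of (10) with error $\delta$ thus gives $\mathcal D(g)$ within $O(\delta)$. By strong convexity, it also gives $v\ge0$ with $\|Tv-p_g\|=O(\sqrt\delta)$.

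**Maximizing it.** Suppose that a concave function on an interval can be evaluated within $\delta'$. Compare its estimates at the two trisection points, and discard the outer third next to the smaller estimate. By concavity, this lowers the maximum over the interval by at most $2\delta'$. With a moderate Lipschitz constant and interval length, $O(\lambda)$ such steps find a point within $O(\lambda\delta')$ of the maximum value.

The function $g_P\mapsto\max_{g_U}\mathcal D(g)$ is again concave and Lipschitz. Two nested searches therefore find $g$ with $\mathcal D^*-\mathcal D(g)=O(\lambda^2\delta)$, using $O(\lambda^2)$ evaluations. Each evaluation uses fresh randomness, so all succeed with probability $1-O(\lambda^2\delta)$.

By (17), the vector $v$ computed at this $g$ satisfies $\|Tv-p^*\|_1=O(\lambda\sqrt{N\delta})$. Choose $\delta=\Gamma^{-O(1)}$ so that this is at most $\varepsilon/2$ and the failure probability is at most $1/N$. Since $\|v\|_1=\|Tv\|_1$, the vector $\hat v=v/\|v\|_1$ satisfies $\|T\hat v-p^*\|_1\le\varepsilon$. ∎
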